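\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Near spherical distributions, distance-based two-sample tests see only location and scale: a sharp sample-size threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based two-sample tests for high-dimensional data are designed around two types of alternatives, location and scale. We show that, for Euclidean data that are not too far from spherical, there is no third type for any distance-based test to find. Consider $N$ independent observations in $\R^d$, and suppose that each of the two distributions has order-two R\'enyi divergence at most $K$ from its own average over rotations. No smoothness, moment or independence condition is placed on the coordinates, and the two distributions may be almost mutually singular. If $N(K+K^2)=o(d)$ and the location signal is bounded, then the law of the distance matrix is determined, up to $o(1)$ in total variation, by the distributions of the norm and the mean directions at each norm. When the first distribution is spherical and the second sample has size $m\le cd/(K+K^2)$, a consistent rotation-invariant test exists if and only if the sum of an explicit location signal and an explicit scale signal diverges. In that setting we also find the exact threshold as $K\to\infty$. In the absence of location and scale differences, no such test is consistent if $4mK^2\le(1-\eps)d$. If $m\to\infty$ and $4mK^2/d\to\kappa>1$, then a Gaussian distribution conditioned on a double cone is detected from the distances.
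\end{abstract}

\section{Introduction}
\label{sec:intro}

Many nonparametric two-sample tests use the data only through the distances between observations. Graph-based tests count edges in a minimum spanning tree \citep{FR79}, a nearest neighbor graph \citep{Sch86,Hen88} or a matching \citep{Ros05}. Energy and kernel tests average a function of the distances \citep{SR13,Gre12}. In a fixed dimension this loses nothing in the limit. Under mild conditions the interpoint distance distributions decide whether two populations are equal \citep{Maa96}, and the spanning tree test is consistent against all alternatives with densities \citep{HP99}.

High dimensions are different. \citet{CF17} observed that location and scale alternatives leave different patterns in a similarity graph, and that the classical edge count misses the second pattern. Their generalized edge-count test uses the two within-sample edge counts jointly and responds to both. The same two-component design has since been used for change-points \citep{CC19}, for kernels \citep{SC24}, and for many other tasks; see \citet{Che26a} for a survey and \citet{Che26b} for a local power analysis. This raises a basic question. One useful pattern in the distances went unnoticed for over thirty years. Are there others, which a better graph or a count of larger subgraphs would reveal?

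The available negative results concern particular tests. \citet{CZ21} and \citet{ZS21} showed that Euclidean energy and kernel tests respond mainly to means and traces of covariance matrices when the sample is small relative to the dimension, and \citet{CZ21} suggested that there may be an intrinsic obstacle for distance and kernel methods. For linear transforms of independent coordinates and standard bandwidths, \citet{YZ23} determined which moments kernel tests detect at each sample size. Lower bounds valid for all tests are known for particular alternatives: Gaussian shifts \citep{Ram15}, directional distributions with one axis \citep{CPV17}, Gaussian covariance changes \citep{OMH13,CM13} and Gaussian mixtures \citep{Ban18}. These bounds rest on explicit likelihood ratios, so they do not exclude other patterns.

We answer the question for all rotation-invariant tests and all distributions near spherical ones. Nearness is measured by one number $K$, the R\'enyi divergence of a distribution from its average over rotations. When the sample size is small compared with $d/(K+K^2)$ and the location signal is bounded, the distances retain only two features of a distribution: the law of the norm and the mean direction at each norm. For a spherical first population, this gives a necessary and sufficient condition for detection. For large $K$, the sample size at which a third type of alternative first becomes detectable is asymptotically $d/(4K^2)$, including the constant.

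The proofs use the second moment method. Their main ingredient is a moment bound for the correlation between an arbitrary function on the sphere and a random rotation of itself. It is derived from the orthogonal Weingarten calculus \citep{CoM09,ZJ10}, which \citet{KMW24} used for invariant testing problems on tensors. Related hypercontractive estimates on the sphere and on $SO(d)$ are due to \citet{KR11} and \citet{EKLM24}. The exact constant requires a second ingredient, a sharp noise stability bound for densities with small mean. We prove it by applying a second-order inequality pointwise along the Ornstein--Uhlenbeck flow, in the spirit of \citet{Eld15}.

Section \ref{sec:problem} illustrates the problem. Section \ref{sec:reduction} gives the reduction to location and scale, Section \ref{sec:power} the condition for detection, and Section \ref{sec:asymptotic} the exact threshold. Section \ref{sec:discussion} discusses the scope of the results and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{sec:proofs}.

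\section{The problem}
\label{sec:problem}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from distributions $F_X$ and $F_Y$ on $\R^d$, $d\ge3$, and let $N=n+m$. Take $F_X=\cN(0,I_d)$ and consider three choices of $F_Y$.
\begin{itemize}
\item Scenario 1: $F_Y=\cN(\mu,\sigma^2I_d)$.
\item Scenario 2: $F_Y$ is $F_X$ conditioned on the first $j\ge2$ coordinates having the same sign.
\item Scenario 3: $F_Y$ is $F_X$ conditioned on an arbitrary measurable cone $A=-A$ with $F_X(A)=e^{-K}$.
\end{itemize}
The generalized edge-count test was designed for Scenario 1. Scenario 2 is easy for someone who knows where to look, since a single observation identifies its population with error probability at most $2^{1-j}$. Scenario 3 contains Scenario 2 and also allows sets with no regularity at all.

In Scenarios 2 and 3 the two populations have the same mean and the same distribution of the norm. It is conceivable that some cone produces unusually many triangles in a similarity graph, or unusual eigenvalues of the distance matrix, long before any current test notices it. We will show that this cannot happen. In Scenario 3, every level-$\alpha$ test based on Euclidean distances has
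\begin{equation}\label{eq:cone}
\text{power}\ \le\ \alpha+C\,\frac{m(K+K^2)}{d},
\end{equation}
where $C$ is a universal constant. The bound holds for every cone and every $n$. In Scenario 2, for example, the power tends to at most $\alpha$ whenever $mj^2=o(d)$.

\section{A reduction to location and scale}
\label{sec:reduction}

We call a test $\psi(Z_1,\dots,Z_N)\in[0,1]$ of the pooled observations \emph{invariant} if it is unchanged when one orthogonal transformation is applied to all of them. The test may use the sample labels in any way. Every test based on Euclidean distances is invariant, whatever graph, statistic or calibration it uses. So is every test based on norms and inner products, including tests that use cosine or geodesic dissimilarities. For a distance-based test, the origin below can be placed at any convenient point.

Let $F$ be a distribution with no atom at the origin. Write $Z\sim F$ as $Z=r\theta$, with $r=\|Z\|$ and $\theta$ on the unit sphere. We describe $F$ through three objects.
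\begin{itemize}
\item The \emph{scale profile} $\nu$ is the distribution of $r$.
\item The \emph{location profile} is $a(r)=\bE(\theta\mid r)$. Its size is measured by the matrix $\Gamma=d\,\bE\{a(r)a(r)^\top\}$.
\item Let $F^\circ$ be the spherical distribution with scale profile $\nu$, which is the average of $F$ over rotations. The \emph{asymmetry} of $F$ is
$$K(F)=\log\int\Big(\frac{dF}{dF^\circ}\Big)^2dF^\circ,$$
with $K(F)=\infty$ if the density does not exist.
\end{itemize}
We write $\|\cdot\|_F$ for the Frobenius norm. If $r$ and $\theta$ are independent and $\bE r<\infty$, then $\|\Gamma\|_F=\tr\Gamma=d\|\bE Z\|^2/(\bE r)^2$. Thus $\|\Gamma\|_F$ plays the role of the squared length of the mean. In Scenario 3, $F_Y^\circ=F_X$, $\Gamma_Y=0$ and $K(F_Y)=K$.

From now on, $K<\infty$ is an upper bound for $K(F_X)$ and $K(F_Y)$. Put
\begin{equation}\label{eq:signals}
\Lambda=\frac{N\max(\|\Gamma_X\|_F,\|\Gamma_Y\|_F)}{\sqrt d},\qquad
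\eta=\frac{N(K+K^2)}{d}.
\end{equation}
We call $\Lambda$ the \emph{location signal}. It generalizes the quantity $N\|\mu\|^2/\sqrt d$ that governs tests for a high-dimensional mean \citep{BS96}. Let $\bE$ denote expectation under $(F_X,F_Y)$, and $\bE^\circ$ expectation under $(F_X^\circ,F_Y^\circ)$.

\begin{theorem}\label{thm:reduction}
There is a universal constant $C$ such that the following hold for every invariant test $\psi$.
\begin{enumerate}[\quad(1)]
\item $|\bE\psi-\bE^\circ\psi|\le C(\Lambda+\eta)$.
\item Let $F_X'$ and $F_Y'$ have asymmetry at most $K$, and the same scale and location profiles as $F_X$ and $F_Y$, respectively. Let $\bE'$ be the corresponding expectation. Then
$$|\bE\psi-\bE'\psi|\le Ce^{C\Lambda^2}\sqrt\eta .$$
\end{enumerate}
If $F_X$ is spherical, and $F_X'=F_X$ in (2), then $N$ can be replaced by $m$ in \eqref{eq:signals}.
\end{theorem}

The proof is in Appendix \ref{sec:proof-reduction}. Part (1) gives \eqref{eq:cone}. Since $\psi$ is arbitrary, part (2) bounds the total variation distance between the laws of the two labeled distance matrices. When $\eta\to0$ and $\Lambda$ stays bounded, all features of the populations other than their two profiles disappear from the distances.

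\begin{corollary}\label{cor:norms}
Let $\psi$ be an invariant test with level $\alpha$ under every null hypothesis $F_X=F_Y$. There is a level-$\alpha$ two-sample test that uses only the norms of the observations and whose power differs from that of $\psi$ by at most $C(\Lambda+\eta)$, at every alternative.
\end{corollary}

\begin{proof}
Give each observation a new independent uniform direction, keep its norm, and apply $\psi$. This test has rejection probability $\bE^\circ\psi$, which is at most $\alpha$ when $\nu_X=\nu_Y$. Now apply Theorem \ref{thm:reduction}(1).
\end{proof}

\section{Power against general alternatives}
\label{sec:power}

We now take $F_X$ to be spherical and let $F_Y$ be arbitrary. All quantities may vary along a sequence. We say that $F_Y$ is \emph{detectable} if there are invariant tests whose rejection probability tends to 0 when both samples come from $F_X$, and tends to 1 under $(F_X,F_Y)$. These tests may depend on $F_X$ and $F_Y$. The location signal and the \emph{scale signal} are
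$$\Lambda=\frac{m\|\Gamma_Y\|_F}{\sqrt d},\qquad
\Delta=-m\log\int\sqrt{d\nu_X\,d\nu_Y}\ \in[0,\infty].$$

\begin{theorem}\label{thm:criterion}
There is a universal constant $c>0$ with the following property. If $F_X$ is spherical and $m(K+K^2)\le cd$, then $F_Y$ is detectable if and only if $\Lambda+\Delta\to\infty$. The ``if'' part needs only $m(K+K^2)=O(d)$.
\end{theorem}

The proof is in Appendix \ref{sec:proof-criterion}. Two statistics suffice for detection. The first is the likelihood ratio of the norms. The second is a weighted count over pairs in the second sample. With $Y_i=r_i\theta_i$, it is
\begin{equation}\label{eq:T}
T=\frac{\sqrt d\,\sum_{i<j}\omega_{ij}\langle\theta_i,\theta_j\rangle}{(\sum_{i<j}\omega_{ij}^2)^{1/2}},
\qquad \omega_{ij}=\langle\tilde a(r_i),\tilde a(r_j)\rangle,
\end{equation}
where $0/0=0$ and $\tilde a$ is the location profile of $F_Y$, set to zero at certain exceptional radii.

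\begin{remark}
These two statistics correspond to the two patterns found by \citet{CF17}: one sample lies in an inner layer, or observations from the same sample are unusually close. They use the center and the two profiles, so they are benchmarks rather than practical tests. In the range of Theorem \ref{thm:criterion}, if the two benchmarks together do not detect an alternative, then no function of the distance matrix does.
\end{remark}

\section{Asymptotics: the exact threshold}
\label{sec:asymptotic}

The results above require the sample size to be below a constant multiple of $d/(K+K^2)$. The next theorem shows that this order is correct for large $K$, and finds the constant.

\begin{theorem}\label{thm:sharp}
Let $K\to\infty$.
\begin{enumerate}[\quad(1)]
\item Suppose that
$$\limsup\frac{4NK^2}{d}<1\qquad\text{and}\qquad N\max(\tr\Gamma_X,\tr\Gamma_Y)=O(\sqrt d).$$
Then every sequence of invariant tests with $\bE^\circ\psi\to0$ has $\bE\psi\to0$. If $F_X$ is spherical, then $N$ can be replaced by $m$, and $F_Y$ is not detectable unless $\Delta\to\infty$.
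\item Suppose that $m\to\infty$ and $4mK^2/d\to\kappa\in(1,\infty)$. Let $F_X=\cN(0,I_d)$, and let $F_Y$ be $F_X$ conditioned on the double cone $\{x:|x_1|\ge\tau\|x\|\}$ of probability $e^{-K}$. Then $K(F_Y)=K$ and $\Lambda=\Delta=0$, but $F_Y$ is detectable by a test that uses only the distances within the second sample.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:proof-sharp}. Thus, among all alternatives of large asymmetry $K$ with no location or scale difference, none becomes detectable asymptotically earlier than the double cone. The test in part (2) uses the largest eigenvalue of the doubly centered matrix of squared distances, and its threshold is the spectral transition of \citet{BBP05}.

\begin{remark}
Part (1) measures location by $\tr\Gamma$, which can exceed $\|\Gamma\|_F$. The two have the same order when the vectors $a(r)$ lie in a subspace of bounded dimension. For such alternatives, and for $K\to\infty$, the criterion in Theorem \ref{thm:criterion} holds throughout the range $\limsup 4mK^2/d<1$.
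\end{remark}

\begin{remark}
If $n\ge m/\alpha$, the test in part (2) can be calibrated without knowing $F_X$. Take $\lceil1/\alpha\rceil-1$ disjoint blocks of size $m$ from the first sample, and reject if the eigenvalue for the second sample exceeds the eigenvalue for every block. By exchangeability this has level $\alpha$ whenever $F_X=F_Y$. The proof of part (2) shows that its power tends to 1.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The obstacle identified here is the rotation invariance of the test. In the range we study, changing the graph or the kernel can improve the use of location and scale information, but cannot uncover another kind. To detect an alternative such as Scenario 2 with fewer observations, a method has to use the coordinates. The $L_1$ distance and the coordinate-based metrics studied by \citet{ZS21} and \citet{CZ21} do so, and our bounds do not apply to them.

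The proof of Theorem \ref{thm:reduction} allows every observation to have its own distribution. The same reduction therefore holds for multi-sample and change-point problems with independent observations.

The results have three limitations. First, they are uninformative when $K$ is of order $d$, as is typical for distributions with independent non-Gaussian coordinates or with many unequal principal variances. Theorem \ref{thm:sharp}(2) shows that some restriction on the asymmetry is necessary. Second, we have found the exact constant only for $K\to\infty$. Third, we do not claim that the generalized edge-count test on a particular graph, such as the 5-MST, matches the benchmarks of Section \ref{sec:power}.

\section{Conclusion}
\label{sec:conclusion}

For distributions within divergence $K$ of their spherical averages, sample sizes small compared with $d/(K+K^2)$, and bounded location signal, the Euclidean distance matrix retains only the location and scale profiles. With a spherical first population, two statistics then detect everything that any invariant test can detect. For large $K$, a third type of alternative appears when the second sample reaches size $d/(4K^2)$, and not before.

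\appendix

\section{Proofs}
\label{sec:proofs}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They are universal, except that in asymptotic arguments they may depend on the constants in the hypotheses. We let $O$ be a Haar-distributed element of the orthogonal group, $\bE_O$ the expectation over $O$, and $\|\cdot\|_k$ the $L^k$ norm of a function of $O$.

\subsection{The second moment}

Let $F_i$ be the law of $Z_i$, let $f_i=dF_i/dF_i^\circ$, and put
$$L=\prod_{i=1}^Nf_i(Z_i),\qquad \bar L=\bE_O\prod_{i=1}^Nf_i(OZ_i).$$
For invariant $\psi$ we have $\bE\psi=\bE^\circ(\psi L)=\bE^\circ(\psi\bar L)$. Averaging over rotations is an orthogonal projection, so
\begin{equation}\label{eq:second}
\bE^\circ\bar L^2=\bE^\circ(L\bar L)=\bE_O\prod_{i=1}^N\rho^{(i)}(O),\qquad
\rho^{(i)}(O)=\int f_i(z)f_i(Oz)\,dF_i^\circ(z)\ge0.
\end{equation}
A spherical $F_i$ contributes the factor 1. This is why $N$ can be replaced by $m$ in all the arguments below when $F_X$ is spherical.

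Fix one distribution and drop the index $i$. For each $r$, the function $f(r,\cdot)$ is a probability density with respect to the uniform measure on the sphere. Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$, on which $O$ acts by $\pi_\ell(O)$. Write $f(r,\cdot)=\sum_{\ell\ge0}f_\ell(r,\cdot)$ with $f_\ell(r,\cdot)\in\cH_\ell$. Then $f_0=1$ and $f_1(r,\theta)=d\langle a(r),\theta\rangle$. Define
$$\Gamma_\ell=\int f_\ell(r,\cdot)\otimes f_\ell(r,\cdot)\,d\nu(r),\qquad
w_\ell=\tr\Gamma_\ell,\qquad \rho_\ell(O)=\tr\{\Gamma_\ell\pi_\ell(O)\}.$$
Each $\Gamma_\ell$ is a positive semidefinite operator on $\cH_\ell$, and $\Gamma_1=\Gamma$ in the orthonormal basis $\sqrt d\,\theta_1,\dots,\sqrt d\,\theta_d$ of coordinate functions. We have
$$\rho=\sum_{\ell\ge0}\rho_\ell,\qquad \rho_0=w_0=1,\qquad |\rho_\ell|\le w_\ell,\qquad \sum_{\ell\ge0}w_\ell\le e^K,$$
and $\bE_O\rho_\ell=0$ for $\ell\ge1$.

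\subsection{Moments under a random rotation}

We use two published facts. For a pairing $p$ of $\{1,\dots,2M\}$, let $\delta_p\in(\R^d)^{\otimes2M}$ be the product of Kronecker deltas over its pairs. First, the $(2M-1)!!$ tensors $\delta_p$ span the tensors invariant under the orthogonal group. Second, the eigenvalues of their Gram matrix are
\begin{equation}\label{eq:eig}
\prod_{(i,j)\in\lambda}(d+2j-i-1),
\end{equation}
where $\lambda$ ranges over the Young diagrams with $M$ boxes and $(i,j)$ is the box in row $i$ and column $j$. See \citet{CoM09} and \citet{ZJ10}.

\begin{lemma}\label{lem:rotation}
For $i=1,\dots,k$, let $B_i$ be a positive semidefinite operator of trace 1 on $\cH_{\ell_i}$, where $\ell_i\ge1$. Put $x_i=\tr\{B_i\pi_{\ell_i}(O)\}$ and $2M=\sum_i\ell_i$.
\begin{enumerate}[\quad(a)]
\item If $2M$ is odd, then $\bE_O\prod_ix_i=0$. If $2M$ is even, then
$$\bE_O\prod_ix_i\le\frac{(2M-1)!!}{\max(d/e,\,d-M)^M}\prod_i\|B_i\|_F\le\Big(\frac{eM}{d}\Big)^M\prod_i\|B_i\|_F.$$
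\item If $0<\eps\le e^{-2}$ and $2M>\eps d$, then $\bE_O\prod_i|x_i|\le2^{-\eps d/4}$.
\item For all integers $q\ge1$ and $1\le j\le\ell_1$, we have $\|x_1\|_q\le(16jq/d)^{j/2}$. If $\ell_1=1$, then also $\|x_1\|_q\le\|B_1\|_F\sqrt{eq/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $|x_i|\le1$ and $\|B_i\|_F\le1$.

(a) The odd case follows by replacing $O$ with $-O$. For the even case, identify $\cH_\ell$ with the traceless symmetric tensors of order $\ell$. This identification respects the group action and is an isometry up to a constant. Extend $B_i$ by zero to $(\R^d)^{\otimes\ell_i}$ and put $B=\bigotimes_iB_i$. Then $\bE_O\prod_ix_i=\tr(B\Pi)$, where $\Pi=\bE_OO^{\otimes2M}$ is the orthogonal projection onto the invariant tensors.

Let $\lambda_*$ be the smallest nonzero value of \eqref{eq:eig}. The operator $\sum_p\delta_p\delta_p^\top$ has the same range as $\Pi$ and the same nonzero eigenvalues as the Gram matrix. Since $B$ is positive semidefinite,
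$$\tr(B\Pi)\le\lambda_*^{-1}\sum_p\langle\delta_p,B\delta_p\rangle.$$

If $p$ pairs two positions belonging to the same $B_i$, its term vanishes by tracelessness. Otherwise the term is a full contraction of the tensors $B_i$ in which no tensor is contracted with itself. Contracting two tensors along all their shared indices creates no self-contraction, and by the Cauchy--Schwarz inequality the result has Frobenius norm at most the product of their norms. By induction, each term is at most $\prod_i\|B_i\|_F$.

A diagram for which \eqref{eq:eig} is nonzero has at most $d$ rows. Each factor is at least $d+1-i\ge d-M$. Also, a column of length $s$ contributes at least $d(d-1)\cdots(d-s+1)\ge(d!)^{s/d}\ge(d/e)^s$. Hence $\lambda_*\ge\max(d/e,d-M)^M$. Finally, $(2M-1)!!\le M^M$ by the arithmetic--geometric mean inequality.

(b) Suppose first that some $\ell_i$ exceeds $\eps d/2$. Put $\ell_0=\lfloor\eps d/2\rfloor+1$, so that $\ell_0\le d-2$. Then
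$$\dim\cH_{\ell_i}\ge\binom{d+\ell_i-2}{d-2}\ge\binom{d+\ell_0-2}{\ell_0}\ge2^{\ell_0}.$$
Schur orthogonality gives $\bE_Ox_i^2=\|B_i\|_F^2/\dim\cH_{\ell_i}\le2^{-\eps d/2}$, which suffices.

Otherwise, some subfamily $I$ has total degree $s\in(\eps d/2,\eps d]$. Applying (a) to two copies of it gives
$$\bE_O\prod_i|x_i|\le\Big(\bE_O\prod_{i\in I}x_i^2\Big)^{1/2}\le(es/d)^{s/2}\le e^{-s/2}\le2^{-\eps d/4}.$$

(c) Let $q$ be even. If $q\ell_1\le d/e^2$, use (a) with $q$ copies of $B_1$. The function $M\mapsto(eM/d)^M$ decreases for $M\le d/e^2$, so $\|x_1\|_q\le(ejq/(2d))^{j/2}$. If $q\ell_1>d/e^2$, then (b) gives $\|x_1\|_q\le e^{-y}$ with $y=d\log2/(4e^2q)$. The inequality $e^{-y}\le(s/(ey))^s$, with $s=j/2$, bounds this by $(8jq/d)^{j/2}$.

For $\ell_1=1$, part (a) gives $\|x_1\|_q\le\|B_1\|_F\sqrt{eq/(2d)}$. For odd $q$, apply these bounds with $q+1\le2q$.
\end{proof}

\subsection{Bounds on the harmonic weights}

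Let $\|\cdot\|_{S,q}$ be the $L^q$ norm on the sphere, and put $K_r=\log\|f(r,\cdot)\|_{S,2}^2$. Thus $K_r\ge0$ and $\int e^{K_r}d\nu\le e^K$. We use the inequality of \citet{Bec92}: $\|h\|_{S,q}\le(q-1)^{\ell/2}\|h\|_{S,2}$ for $h\in\cH_\ell$ and $q\ge2$. Part (a) of the next lemma is the standard level inequality that follows from it; compare \citet{KR11}.

\begin{lemma}\label{lem:level}
\begin{enumerate}[\quad(a)]
\item For $q\ge2$, $\|f_\ell(r,\cdot)\|_{S,2}^2\le q^\ell e^{2K_r/q}$. For $1\le\ell\le K$, $w_\ell\le(2eK/\ell)^\ell$.
\item Let $\beta=\sum_{\ell\ge2}\rho_\ell$. If $k$ is a positive integer and $(K+K^2)k\le cd$, then $\|\beta\|_k\le C(K+K^2)k/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q'$ be conjugate to $q$. Since $\|f(r,\cdot)\|_{S,1}=1$, interpolation gives $\|f(r,\cdot)\|_{S,q'}\le e^{K_r/q}$. Therefore
$$\|f_\ell(r,\cdot)\|_{S,2}^2=\langle f(r,\cdot),f_\ell(r,\cdot)\rangle\le e^{K_r/q}q^{\ell/2}\|f_\ell(r,\cdot)\|_{S,2}.$$
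This proves the first claim. Jensen's inequality then gives $w_\ell\le q^\ell e^{2K/q}$, and we take $q=2K/\ell$.

(b) We use Minkowski's inequality and Lemma \ref{lem:rotation}(c). If $K\le2$, take $j=2$ to get $\|\beta\|_k\le32(e^K-1)k/d\le CKk/d$.

If $K>2$, put $y=32e^2K^2k/d$, and choose $c$ so that $y\le1/4$. For $2\le\ell\le K$, taking $j=\ell$ gives
$$\|\rho_\ell\|_k\le(2eK/\ell)^\ell(16\ell k/d)^{\ell/2}\le y^{\ell/2}.$$
For the remaining degrees take $j=\lfloor K\rfloor+1\le2K$. Together they contribute at most $e^K(16jk/d)^{j/2}\le y^{j/2}$. Hence $\|\beta\|_k\le\sum_{\ell\ge2}y^{\ell/2}\le2y$.
\end{proof}

Bounding each $w_\ell$ separately loses a constant factor. The next lemma bounds the weights jointly and is the source of the constant 4.

\begin{lemma}\label{lem:stability}
Let $d\ge4$ and $0<\eps\le e^{-2}$, and put $b=2(K+\sqrt K+1)/(1-2\eps)$. For $0\le s\le\eps$,
$$W(s):=\sum_{0\le\ell\le\eps d}w_\ell s^\ell\le\exp\Big(\tfrac12b^2e^{2\eps}s^2+w_1e^\eps s\Big).$$
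\end{lemma}

\begin{proof}
Let $\gamma=\cN(0,I_d)$.

\emph{Step 1: a second-order inequality.} If $p$ is a probability density with respect to $\gamma$ and $u=\log\int p^2d\gamma$, then
\begin{equation}\label{eq:leveltwo}
\Big\|\int(zz^\top-I)p(z)\,d\gamma(z)\Big\|_F\le2u+2\sqrt u.
\end{equation}
To see this, let $A$ be symmetric with $\|A\|_F=1$, and put $Q(z)=z^\top Az-\tr A$. Diagonalizing $A$ gives $\log\int e^{tQ}d\gamma\le t^2/(1-2t)$ for $0<t<1/2$, as in \citet{LM00}. The entropy inequality and Jensen's inequality give
$$t\int Qp\,d\gamma\le\int p\log p\,d\gamma+\frac{t^2}{1-2t}\le u+\frac{t^2}{1-2t}.$$
Optimizing over $t$ and $A$ proves \eqref{eq:leveltwo}.

\emph{Step 2: a differential inequality.} Put $g(r,x)=f(r,x/\|x\|)$. Let $g^{[j]}$ be its Hermite component of degree $j$ in $x$. With norms in $L^2(\nu\otimes\gamma)$, define
$$\Phi(s)=\sum_{j\ge0}s^j\|g^{[j]}\|^2,\qquad0\le s<1.$$
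Then $\Phi\ge\Phi(0)=1$, and $\Phi'(0)=(\int\|x\|d\gamma)^2\int\|a\|^2d\nu\le w_1$.

For $0<s<1$, let
$$Ug(r,x)=\int g(r,\sqrt s\,x+\sqrt{1-s}\,z)\,d\gamma(z),\qquad\phi=Ug>0.$$
The Hermite expansion gives $\int\phi^2=\Phi(s)$ and $\int\|\nabla_x^2\phi\|_F^2=s^2\Phi''(s)$, where the integrals are with respect to $\nu\otimes\gamma$. Gaussian integration by parts gives
$$\nabla_x^2\phi=\frac{s}{1-s}\int(zz^\top-I)\,g(r,\sqrt s\,x+\sqrt{1-s}\,z)\,d\gamma(z).$$
For each $(r,x)$, apply \eqref{eq:leveltwo} to the density $z\mapsto g(r,\sqrt s\,x+\sqrt{1-s}\,z)/\phi(r,x)$. With $u=\log\{U(g^2)/\phi^2\}\ge0$, we obtain
$$\Phi''(s)\le\frac{4}{(1-s)^2}\int\phi^2(u+\sqrt u)^2.$$

Under the probability measure $\phi^2\,d\nu\,d\gamma/\Phi(s)$, the mean of $e^u$ is $\int g^2/\Phi(s)\le e^K$. Both $\log y$ and $(1+\log y)^2$ are increasing and concave on $[1,\infty)$. So the means of $u$ and $u^2$ are at most $K$ and $(K+1)^2$. By Minkowski's inequality, $\Phi''\le b^2\Phi$ on $(0,2\eps]$. Variation of constants now gives, for $0\le s\le2\eps$,
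\begin{equation}\label{eq:cosh}
\Phi(s)\le\cosh(bs)+\frac{w_1}{b}\sinh(bs)\le(1+w_1s)\cosh(bs)\le e^{b^2s^2/2+w_1s}.
\end{equation}

\emph{Step 3: return to the sphere.} The function $\|x\|^\ell f_\ell(r,x/\|x\|)$ is a homogeneous harmonic polynomial in $x$, so it has pure Hermite degree $\ell$. Projecting $g$ onto it gives
$$\|g^{[\ell]}\|^2\ge w_\ell\,\frac{(\int\|x\|^\ell d\gamma)^2}{\int\|x\|^{2\ell}d\gamma}\ge w_\ell\,e^{-\ell^2/(2d-4)}.$$
For the last step, minus the logarithm of the ratio is a second difference of the log-gamma function, starting at $d/2$ with step $\ell/2$. The second derivative of that function is at most $1/(d/2-1)$ on $[d/2,\infty)$.

For $\ell\le\eps d$ it follows that $w_\ell\le e^{\eps\ell}\|g^{[\ell]}\|^2$. Hence $W(s)\le\Phi(e^\eps s)$. Since $e^\eps s\le2\eps$, \eqref{eq:cosh} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}
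\label{sec:proof-reduction}

Both claims are trivial, for a large enough $C$, unless $\eta$ is below a small universal constant. We assume that it is.

Write $\rho^{(i)}=1+\alpha_i+\beta_i$, where $\alpha_i$ is the term of degree 1. By Lemmas \ref{lem:rotation}(c) and \ref{lem:level}(b), for $1\le k\le N$,
$$\frac{eN}{k}\|\alpha_i\|_k\le v_k:=\frac{e^{3/2}\Lambda}{\sqrt k},\qquad
\frac{eN}{k}\|\beta_i\|_k\le y:=C\eta\le\frac14.$$
Expand the product in \eqref{eq:second} over subsets of size $k$. There are at most $(eN/k)^k$ such subsets, and the terms with $k=1$ have mean zero. H\"older's inequality gives
\begin{equation}\label{eq:series}
\bE^\circ(\bar L-1)^2\le\sum_{k\ge2}(v_k+y)^k.
\end{equation}
If $\Lambda+\eta$ is small, the right side is at most $C(\Lambda+\eta)^2$. Part (1) follows by the Cauchy--Schwarz inequality, and it is trivial if $\Lambda+\eta$ is not small.

For general $\Lambda$, we have $(v_k+1/4)^{k-1}\le2^{-(k-1)}+(2v_k)^{k-1}$ and $k^{k-1}\ge(k-1)!$. These bounds and the Cauchy--Schwarz inequality give
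\begin{equation}\label{eq:sum}
\sum_{k\ge1}k(v_k+1/4)^{k-1}\le Ce^{C\Lambda^2}.
\end{equation}
In particular, \eqref{eq:series} shows that
\begin{equation}\label{eq:bounded}
\bE^\circ\bar L^2\le Ce^{C\Lambda^2}\qquad\text{whenever }\eta\le c.
\end{equation}

For part (2), define $\bar L_1$ in the same way as $\bar L$, with each $f_i$ replaced by its harmonic components of degrees 0 and 1. This function need not be nonnegative. It depends only on the location profiles, and the measure defining $\bE^\circ$ depends only on the scale profiles.

Different degrees are orthogonal, so $\bE^\circ(\bar L\bar L_1)=\bE^\circ\bar L_1^2=\bE_O\prod_i(1+\alpha_i)$. Therefore
\begin{align*}
\bE^\circ(\bar L-\bar L_1)^2&=\bE_O\prod_i(1+\alpha_i+\beta_i)-\bE_O\prod_i(1+\alpha_i)\\
&\le\sum_{k\ge1}\{(v_k+y)^k-v_k^k\}\le y\sum_{k\ge1}k(v_k+y)^{k-1}\le C\eta e^{C\Lambda^2},
\end{align*}
by H\"older's inequality and \eqref{eq:sum}. The same bound holds for $(F_X',F_Y')$, with the same $\bar L_1$. The triangle inequality proves part (2). \qed

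\subsection{Proof of Theorem \ref{thm:criterion}}
\label{sec:proof-criterion}

\emph{Necessity.} Suppose that $\Lambda+\Delta$ is bounded along a subsequence. By \eqref{eq:bounded}, $\bE^\circ\bar L^2\le B$ there, for some constant $B$.

Let $P^\circ$ be the law of the data under $(F_X,F_Y^\circ)$, let $Q_1=\bar L\,P^\circ$, and let $Q_0=F_X^{\otimes N}$. An invariant test has the same rejection probability under $Q_1$ as under the alternative. Let $\mathbf r$ be the vector of norms. Under both $Q_0$ and $P^\circ$, the directions are independent and uniform given $\mathbf r$. The two laws of $\mathbf r$ have Hellinger affinity $A=e^{-\Delta}$.

Since $\bE^\circ(\bar L\mid\mathbf r)=1$, H\"older's inequality gives
$$\bE^\circ(\bar L^{1/2}\mid\mathbf r)\ge\{\bE^\circ(\bar L^2\mid\mathbf r)\}^{-1/2}.$$
The set where $\bE^\circ(\bar L^2\mid\mathbf r)>4B/A^2$ has $P^\circ$-probability at most $A^2/4$. By the Cauchy--Schwarz inequality, it contributes at most $A/2$ to the affinity of the laws of $\mathbf r$. Thus $Q_0$ and $Q_1$ have affinity at least $A^2/(4\sqrt B)$. The sum of the two error probabilities of any test is at least half the square of the affinity, so it stays away from zero. Note that this argument used only the boundedness of $\Delta$ and of $\bE^\circ\bar L^2$.

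\emph{Sufficiency.} Assume $m(K+K^2)=O(d)$. The likelihood ratio test on the norms has total error at most $e^{-\Delta}$. Choosing at each index the test for the larger signal, it is enough to treat the case $\Lambda\to\infty$. Lemma \ref{lem:level}(a) and $w_1\le e^K-1$ give $w_1\le CK$. Hence $\Lambda\le CmK/\sqrt d=O(\sqrt m)$, and so $m\to\infty$.

Put $\tilde a(r)=a(r)$ if $K_r\le K+\sqrt d$, and $\tilde a(r)=0$ otherwise. Define $\tilde\Gamma$ and $\tilde\Lambda$ using $\tilde a$. Lemma \ref{lem:level}(a), with $q=2+K_r$, gives
\begin{equation}\label{eq:pointwise}
\|f_\ell(r,\cdot)\|_{S,2}^2\le e^2(2+K_r)^\ell.
\end{equation}
The function $t/(e^t-1)$ is decreasing, and $\int(e^{K_r}-1)d\nu_Y\le Ke^K$. Therefore
$$\tr(\Gamma_Y-\tilde\Gamma)\le C\int_{K_r>K+\sqrt d}K_r\,d\nu_Y\le CK(K+\sqrt d)e^{-\sqrt d}.$$
Since $mK=O(d)$ and $K=O(\sqrt d)$, it follows that $\tilde\Lambda\ge\Lambda-O(1)\to\infty$.

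Reject when the statistic $T$ in \eqref{eq:T} exceeds $\tilde\Lambda^{1/2}$. Under $F_X$, given the norms, $T$ has mean zero and variance at most 1. So the size is at most $1/\tilde\Lambda$.

Under $F_Y$, consider the positive semidefinite kernel $h(Y_1,Y_2)=\omega_{12}\langle\theta_1,\theta_2\rangle$. Its mean is
$$\mu=\bE\omega_{12}^2=\|\tilde\Gamma\|_F^2/d^2,\qquad\text{so that}\quad\tilde\Lambda=m\sqrt{d\mu}.$$
The addition formula for harmonics of degree 2 gives
$$\bE(\langle\theta_1,\theta_2\rangle^2\mid r_1,r_2)=\frac1d+\frac{2\langle f_2(r_1,\cdot),f_2(r_2,\cdot)\rangle}{d(d+2)}.$$
By \eqref{eq:pointwise}, this is at most $C/d$ whenever $\omega_{12}\ne0$. Hence $\bE h^2\le C\mu/d$.

The integral operator of $h$ is positive and has norm at most $(\bE h^2)^{1/2}$. It follows that $\bE\{\bE(h\mid Y_1)^2\}\le(\bE h^2)^{1/2}\mu$. The average $\bar h$ of $h$ over all pairs therefore satisfies
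$$\frac{\bV(\bar h)}{\mu^2}\le C(\tilde\Lambda^{-1}+\tilde\Lambda^{-2})\to0.$$
Also, $\sum_{i<j}\omega_{ij}^2=O_P(m^2\mu)$ by Markov's inequality. Together these show that $T/\tilde\Lambda^{1/2}\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{sec:proof-sharp}

\emph{Part (1).} It suffices to show that $\bE^\circ\bar L^2$ is bounded. Indeed, $\bE\psi\le(\bE^\circ\bar L^2\,\bE^\circ\psi)^{1/2}$, and the last assertion then follows from the necessity argument in Appendix \ref{sec:proof-criterion}. By \eqref{eq:second} and H\"older's inequality, it is enough to bound $\bE_O\rho^N$ for each of the two distributions.

Fix $0<\eps\le e^{-2}$, and expand
$$\bE_O\rho^N=\sum_{\ell_1,\dots,\ell_N\ge0}\bE_O\prod_{i=1}^N\rho_{\ell_i}.$$
The series converges absolutely, since the weights $\prod_iw_{\ell_i}$ have total at most $e^{NK}$. By Lemma \ref{lem:rotation}(b), the terms of total degree above $\eps d$ contribute at most $e^{NK}2^{-\eps d/4}$.

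Let $\xi=Z/\sqrt{(1-\eps)d}$, where $Z$ is standard normal. Terms of odd total degree vanish. By Lemma \ref{lem:rotation}(a), a term of even total degree $2M\le\eps d$ is at most $\prod_iw_{\ell_i}\cdot\bE\xi^{2M}$. For such $M$ we have $\bE\xi^{4M}\le1$, and so
$$\bE(\xi^{2M};|\xi|>\eps)\le\bP(|\xi|>\eps)^{1/2}\le\sqrt2\,e^{-\eps^2(1-\eps)d/4}.$$
Summing the terms gives, for some $c_\eps>0$,
$$\bE_O\rho^N\le\bE\{W(|\xi|)^N;|\xi|\le\eps\}+3e^{NK-c_\eps d}.$$
The last term tends to zero, because $NK^2=O(d)$ and $K\to\infty$. By Lemma \ref{lem:stability}, the first term is at most
$$\bE\exp\Big(\frac{\kappa_\eps Z^2}{2}+\frac{2Nw_1}{\sqrt d}|Z|\Big),\qquad
\kappa_\eps=\frac{4N(K+\sqrt K+1)^2e^{2\eps}}{(1-2\eps)^2(1-\eps)d}.$$
For small enough $\eps$, $\limsup\kappa_\eps<1$. Since $Nw_1=N\tr\Gamma=O(\sqrt d)$, the expectation is bounded.

\medskip
\emph{Part (2).} The cone is symmetric and the density of $F_Y$ on it is $e^K$. This gives $K(F_Y)=K$ and $\Lambda=\Delta=0$. The assumptions imply $m=o(d)$, $K=o(\sqrt d)$ and $\sqrt{md}\asymp mK$.

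Let $\mathbf Y$ be the $m\times d$ data matrix, and let $J$ be the projection of $\R^m$ onto the vectors with sum zero. Then $B=J\mathbf Y\mathbf Y^\top J$ equals $-JDJ/2$, where $D$ is the matrix of squared distances. We use the statistic
$$V=\frac{\lambda_{\max}(B)-d}{\sqrt{md}}.$$
The norm of an $m\times d$ standard Gaussian matrix exceeds $\sqrt d+\sqrt m+t$ with probability at most $e^{-t^2/2}$ \citep{DS01}. So $V\le2+o_P(1)$ under $F_X$. We show that under $F_Y$,
\begin{equation}\label{eq:outlier}
V\ge\sqrt\kappa+1/\sqrt\kappa-o_P(1).
\end{equation}
As $\sqrt\kappa+1/\sqrt\kappa>2$, this will complete the proof.

We first estimate $\tau$. A uniform direction can be written as $(g_0,g)/\|(g_0,g)\|$, where $g_0\in\R$ and $g\in\R^{d-1}$ are independent standard Gaussians. Its first coordinate exceeds $s$ in absolute value with probability at most $2e^{-ds^2/2}$. Hence $d\tau^2\le2K+2\log2$. In the other direction, $\bP(\|g\|^2\le d)\ge1/2$ gives
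$$e^{-K}\ge\tfrac12\bP\{g_0^2\ge d\tau^2/(1-\tau^2)\}.$$
It follows that $d\tau^2=(2+o(1))K$.

Let $t_i$ be the first coordinate of $Y_i/\|Y_i\|$. The $t_i$ are independent and symmetric, $t_i^2\ge\tau^2$, and $\bP(dt_i^2>2K+2z)\le2e^{-z}$ for $z>0$. Consequently, with $\mathbf t=(t_1,\dots,t_m)^\top$ and $v=\sqrt d\,J\mathbf t$,
$$d\|\mathbf t\|^2=(2+o_P(1))mK,\qquad\frac{\|v\|^2}{\sqrt{md}}\to\sqrt\kappa\ \text{ in probability},\qquad
\max_idt_i^2=O_P(K+\log m).$$

Take independent copies $(g_{i0},g_i)$ of $(g_0,g)$, independent of $\mathbf t$. We can represent the observations as
$$Y_i=(r_it_i,\;c_ig_i),\qquad r_i^2=g_{i0}^2+\|g_i\|^2,\qquad c_i^2=(1-t_i^2)\Big(1+\frac{g_{i0}^2}{\|g_i\|^2}\Big),$$
with $r_i,c_i>0$. Uniformly in $i$, $r_i/\sqrt d=1+o_P(1)$ and $c_i=1+O_P((K+\log m)/d)$. Let $\mathbf G$ have rows $g_i$, so that $\|\mathbf G\|^2=O_P(d)$ in operator norm. Then, again in operator norm,
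$$B=vv^\top+J\mathbf G\mathbf G^\top J+o_P(mK)+O_P(K+\log m).$$
Both error terms are $o_P(\sqrt{md})$.

On the range of $J$, the matrix $J\mathbf G\mathbf G^\top J$ is Wishart, of size $m-1$ with $d-1$ degrees of freedom, and it is independent of $v$. We follow the approach of \citet{BV13}. By Householder bidiagonalization \citep{DE02}, there is an orthonormal basis, starting with $v/\|v\|$, in which this matrix is $HH^\top$. Here $H$ is lower bidiagonal, with diagonal entries distributed as $\chi_{d-1},\chi_{d-2},\dots$ and subdiagonal entries distributed as $\chi_{m-2},\chi_{m-3},\dots$.

Since $m\to\infty$ and $m/d\to0$, every fixed upper-left block of $(vv^\top+HH^\top-dI)/\sqrt{md}$ converges in probability. The limit is the corresponding block of the infinite tridiagonal matrix with diagonal $(\sqrt\kappa,0,0,\dots)$ and off-diagonal entries 1. That matrix has the square-summable eigenvector $(\kappa^{-j/2})_{j\ge1}$, with eigenvalue $\sqrt\kappa+1/\sqrt\kappa$. Using longer and longer truncations of this vector in the Rayleigh quotient proves \eqref{eq:outlier}. \qed

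\end{document}
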